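# Regression with Product Dictionaries in Subexponential Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—For Gaussian regression with a fixed design, we study the cost of computing accurate estimators from dictionaries of product functions, such as multivariate monomials, sinusoids and wavelets. With $L$ basis functions in each of $D$ variables there are $L^D$ candidate terms. Mixing least-squares fits gives small risk once the sample size $n$ is large compared with $D\log L$, but it has been doubted that provably accurate estimators can be computed in subexponential time. We show that they can, for every design. Whenever $D\log L=o(n)$, an estimator computable in time $L^{o(D)}n^{O(1)}$ has vanishing excess risk relative to all combinations of terms with bounded $\ell_1$ norm. The bound is an oracle inequality with leading constant one, and it holds for every mean vector. The estimator is penalized least squares over a semidefinite relaxation of the convex hull of the dictionary. Its rate is slower than that of the exhaustive mixture. Attaining that rate in subexponential time would solve the noisy parity problem with linearly many samples in subexponential time.**

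***Index Terms*—Computational complexity, convex relaxation, large dictionaries, linear codes, oracle inequalities, product bases, resolvability.**

## I. Introduction

A function of many variables is commonly expanded in products of functions of one variable. The number of products is exponential in the number of variables. This does little statistical harm, because risk bounds for model selection and model mixing involve only the logarithm of the number of models. The harm is computational. Even a greedy or $\ell_1$-penalized fit, which avoids a search over subsets, begins by scanning the whole dictionary.

Leung and Barron [1, Sec. V-B] raise this issue for their mixture of least-squares regressions. Their bound is useful for a $k$-term model as soon as $kD\log L$ is small relative to $n$, with no condition on the design. They regard it as doubtful that estimators with such a guarantee can be computed in subexponential time.

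We show that consistency under this condition is attainable in subexponential time, provided the coefficients are bounded. As in [1], the design is arbitrary and the models may be wrong.

### A. Overview

We observe $Y=\mu+\sigma\xi$, where $\mu\in\mathbb R^n$ is unknown, $\sigma$ is known, and $\xi$ is standard normal. Write $\|v\|_n^2=n^{-1}\sum_i|v_i|^2$, and let $\langle\cdot,\cdot\rangle_n$ be the corresponding inner product. The letter $C$ denotes absolute constants.

Let $g_1,\dots,g_d\in\mathbb C^n$ be any given vectors, which we call *generators*. For $s\subset\{1,\dots,d\}$, let
$$g_s(i)=\prod_{j\in s}g_j(i).$$
The *product dictionary* $\mathcal D$ consists of the real and imaginary parts of the normalized products $g_s/\|g_s\|_n$, for $g_s\ne0$. Section V shows that the usual multivariate bases are covered with $d=O(D\log L)$. Let $\|f\|_{\mathcal D}$ be the least $\ell_1$ norm of the coefficients in a representation of $f$ by elements of $\mathcal D$.

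Choose an accuracy $0<\varepsilon\le1/2$ and put
$$u=\frac{\log(n/d)}{\log(1/\varepsilon)}.\tag{1}$$
When $u$ exceeds an absolute constant, we construct a randomized estimator such that, for every $\mu$,
$$\mathbb E\|\hat\mu-\mu\|_n^2\le\inf_f\Big\{\|f-\mu\|_n^2+60\,\sigma\varepsilon\sqrt{\log(1/\varepsilon)}\,\|f\|_{\mathcal D}\Big\}+\frac{C\sigma^2}{n}.\tag{2}$$
It is obtained by solving a semidefinite program of size
$$n^C\exp\Big(\frac{Cd}{\log\log u}\Big).\tag{3}$$

If $n/d\to\infty$, however slowly, the choice $\varepsilon=1/\log(n/d)$ makes $u\to\infty$. The multiplier of $\|f\|_{\mathcal D}$ in (2) then tends to zero, and (3) is $n^Ce^{o(d)}$. For generators with values $\pm1$, the exponent improves to $Cd/\log u$.

The idea is to remove the generators one block at a time. Pair rows of the design that nearly agree on a block, and take their ratio. The ratio hardly depends on which generators of that block appear in $s$. By the Cauchy–Schwarz inequality, a vector correlated with $g_s$ keeps roughly the square of its correlation on such pairs.

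After repeated pairing nothing depends on $s$, and one statistic is left that must be large. Noise does not make it large, because the pairings use only a small part of the entropy available in the choice of rows. Each Cauchy–Schwarz step can be written as a semidefinite constraint. In the resulting convex set, the costs of enumerating the blocks add rather than multiply.

### B. Background

The mixture of [1] has a remainder of order $\sigma^2kd/n$ for $k$-term models, and hence of order $\sigma\|f\|_{\mathcal D}\sqrt{d/n}$ for general $f$. Greedy methods give bounds of the second kind [2], in time at least proportional to the size of the dictionary. The hardness results [3], [4] for sparse regression, and the algorithm [5] for random supports, also take the dictionary as an explicit list. Our question is whether that list must be read at all.

The closest earlier work concerns noisy parities, the case of $\pm1$ generators.

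- Blum, Kalai and Wasserman [6] introduced blockwise elimination. It uses $2^{O(d/\log d)}$ time and samples under a uniformly random design.
- Lyubashevsky [7] reduced the sample size to $d^{1+c}$, with time $2^{O(d/\log\log d)}$, by multiplying rows to make new samples. Kopparty and Saraf [8] allowed adversarial errors. Both arguments need a random design, so that the new samples look independent.
- Kalai, Mansour and Verbin [9] allowed any design distribution and any labels, but with $2^{O(d/\log d)}$ independent samples.
- For phases in place of signs, Kirchner and Fouque [10] treated random designs by quantizing the early blocks finely and the late blocks coarsely.

We borrow blockwise pairing from [6] and [9], multiplication of rows from [7], and graded quantization from [10]. What is new is that an arbitrary design, any sample size with $n/d\to\infty$, and arbitrary complex factors are handled together, and by a convex relaxation. Convexity is what yields (2) with leading constant one and no bound on $\mu$.

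Recent subexponential algorithms treat codes with sparse generator or parity-check matrices [11] and functions of halfspaces [12]. We assume no sparsity of the design.

Trading risk for computation by enlarging a convex set is the theme of [13]. The passage from a bound on correlation with noise to an oracle inequality is standard [14].

## II. A Convex Relaxation for Products of Phases

In this section and the next, all entries of the generators have modulus one. The *size* of a semidefinite description is its number of scalar variables and constraints, including auxiliary variables.

*Theorem 1:* There is an absolute constant $u_0$ such that the following holds whenever $u\ge u_0$ in (1). From the generators one can construct a random compact convex set $K\subset\mathbb C^n$, with a semidefinite description whose size and construction time are at most (3), such that:

(a) $K$ contains $c\,g_s$ for every $s$ and every $|c|\le1$, and every $z\in K$ has $\max_i|z_i|\le1$.

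(b) If $y_1,\dots,y_n$ are independent symmetric variables in $[-1,1]$, independent of $K$, then with probability at least $1-n^{-6}$,
$$\sup_{z\in K}\Big|\frac1n\sum_iy_iz_i\Big|\le\varepsilon.$$

For $\pm1$ generators, $\log\log u$ may be replaced by $\log u$ in (3).

Thus $K$ contains the convex hull of the dictionary, and yet it cannot fit noise. We construct $K$ and prove (a) here. Part (b) is proved in Section III.

### A. Parameters

Throughout, $u_0$ is taken large enough for the stated inequalities. Note that $\log n\ge\log(n/d)\ge u\log2$. Put
$$a=\lfloor\tfrac12\log_2u\rfloor,\qquad b=\frac{2d}{\log a},\qquad B=b+\log n.$$
Let $W=2^h$ be the power of two for which
$$32\cdot2^aB\le W\log(n/d)<64\cdot2^aB.\tag{4}$$
Then $h>a$, and $W\log(1/\varepsilon)\le64B/\sqrt u$. Since $B\le d+\log n$, it follows that
$$W\le B,\qquad W/n\le(d/n)^{1/2}.\tag{5}$$

There will be $h$ levels. Level $l$ removes a block $J_l$ of generators, and the blocks partition $\{1,\dots,d\}$. The first $h-a$ blocks are empty. For $l=h-t+1$ with $1\le t\le a$, we take
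$$|J_l|\le\Big\lceil\frac b{t+\log a}\Big\rceil,\qquad q_l=a2^t.$$
Such a partition exists because $\sum_{t\le a}(t+\log a)^{-1}\ge\frac12\log a$. Moreover,
$$q_l^{|J_l|}\le e^{b+2a}\le e^B.\tag{6}$$

Let $c_l=1$ when $J_l$ is empty. Otherwise let
$$c_l=\Big(\frac{\sin(\pi/q_l)}{\pi/q_l}\Big)^{|J_l|}\ge\exp(-2|J_l|/q_l^2).$$
Define decreasing thresholds by
$$\varepsilon_0=\varepsilon,\qquad\delta_l=c_l\varepsilon_{l-1}/2,\qquad\varepsilon_l=\delta_l^2/4,$$
and put $H=\log(16/\varepsilon_h)$. The recursion
$$\log(16/\varepsilon_l)=2\log(16/\varepsilon_{l-1})+2\log(1/c_l)$$
gives $H\le5W\log(1/\varepsilon)+d/a^2$. Hence, for every $l$,
$$2^{h-l}\log(1/\varepsilon_l)\le H\le2B/a.\tag{7}$$

Finally, set
$$r_l=\lceil100B/\varepsilon_l^2\rceil,\quad N_0=n\lceil e^{10B}\rceil,\quad N_l=r_lN_{l-1},\quad G=\prod_{l=1}^h8r_l.$$
By (7), $G\le(1600B)^he^{4H}$, and by (5), $h\le\log_2B$. Therefore
$$G\le e^B,\qquad e^{10B}\le N_l\le e^{13B}.\tag{8}$$

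### B. Lists of Pairs

We build lists $V_0,\dots,V_h$ of lengths $N_0,\dots,N_h$. Each element $v$ carries phases $g_1(v),\dots,g_d(v)$.

The list $V_0$ consists of $N_0/n$ copies of each row of the design. Its elements are called *leaves*. Different copies of a row count as different leaves.

Given $V_{l-1}$, the list $V_l$ consists of $N_l$ independent draws, each made as follows.

1. For each $j\in J_l$, cut the unit circle into $q_l$ equal arcs, starting at an independent uniform point.
2. Divide $V_{l-1}$ into *cells*. Two elements share a cell if their $j$th phases lie in the same arc for every $j\in J_l$.
3. Choose $v$ uniformly from $V_{l-1}$, and then $v'$ uniformly from the cell of $v$.
4. Record the element $(v,v')$, with phases $g_j(v,v')=g_j(v)\overline{g_j(v')}$.

When $J_l$ is empty there is a single cell. Both $v$ and $v'$ are marginally uniform. An element of $V_l$ is built from a sequence of $2^l$ leaves.

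### C. The Semidefinite Constraints

For each level $l$ and each subset $s\subset J_l$, introduce a number $\lambda_{l,s}$, a vector $x_{l,s}$, and a Hermitian matrix $M_{l,s}$. The last two are indexed by $V_{l-1}$. Require
$$\begin{pmatrix}\lambda_{l,s}&x_{l,s}^*\\x_{l,s}&M_{l,s}\end{pmatrix}\succeq0,\qquad M_{l,s}(v,v)=\lambda_{l,s},\qquad\sum_{s\subset J_l}\lambda_{l,s}=1.\tag{9}$$
Define
$$z^{l-1}(v)=\sum_{s\subset J_l}g_s(v)\,x_{l,s}(v),\qquad v\in V_{l-1},\tag{10}$$
and put $z^h\equiv1$. Link successive levels by
$$\Big|z^l(v,v')-\sum_{s\subset J_l}M_{l,s}(v,v')\Big|\le\varepsilon_h,\qquad(v,v')\in V_l.\tag{11}$$

The set $K$ consists of those $z\in\mathbb C^n$ for which (9)–(11) have a solution with $z^0(v)=z_i$ at every copy $v$ of row $i$. By (6) and (8), the size of this description is $e^{CB}$, which is of the form (3).

*Proof of Theorem 1(a):* Fix $s^*\subset\{1,\dots,d\}$. At level $l$, put all the weight $\lambda$ on $s^*\cap J_l$. Let $x(v)$ be the product of $g_j(v)$ over the members $j$ of $s^*$ that lie in later blocks, and let $M=xx^*$. Then (9)–(11) hold, with zero on the left side of (11), and $z=g_{s^*}$.

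Multiplying all the vectors $x_{1,s}$ by a common phase preserves the constraints. With convexity, this gives $c\,g_{s^*}\in K$ for $|c|\le1$.

Lastly, (9) implies $|x_{l,s}(v)|\le\lambda_{l,s}$, so $|z_i|\le1$. □

*Remark:* For $\pm1$ generators, take $b=d/a$, and let each of the last $a$ blocks have size at most $\lceil b\rceil$. Define cells by exact agreement on the block, and put $c_l=1$. There are still at most $e^B$ cells. Inequalities (5), (7) and (8), and all the arguments below, hold unchanged. This gives the last statement of Theorem 1.

## III. Correlation of the Relaxation with Noise

Put $\beta_l=1$ for $l\le h-a$, and $\beta_l=\delta_le^{-B}$ otherwise. A cell at level $l$ is *large* if it has at least $\beta_lN_{l-1}$ elements. By (6), the other cells hold at most a fraction $\delta_l$ of the list.

A draw $(v,v')$ is *proper* if its cell is large and $v,v'$ have no leaf in common. Given $y\in[-1,1]^n$, assign to each leaf the value of its row, and then put
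$$y(v,v')=\begin{cases}y(v)y(v'),&\text{if the draw is proper,}\\0,&\text{otherwise.}\end{cases}$$
These notions are used only in the analysis.

### A. Regularity of the Lists

For a proper draw, let $S$ be the matrix with entries $1/2$ at $(v,v')$ and $(v',v)$, and zeros elsewhere. For other draws let $S=0$. Let $A_l$ be the sum of these matrices over $V_l$, divided by $r_l$. Let $\bar A_l$ be its conditional expectation given the earlier lists.

*Lemma 2:* With probability at least $1-e^{-10B}$, the following hold at every level:

- Each element of $V_{l-1}$ is used at most $8r_l$ times.
- $\|A_l-\bar A_l\|\le\varepsilon_l$ in operator norm.

*Proof:* The number of uses of a given element in either one of the two positions is binomial with mean $r_l$. It exceeds $4r_l$ with probability at most $e^{-r_l}$.

For the second claim we use the matrix Bernstein inequality [15]. If $X_k$ are independent centered symmetric $N\times N$ matrices with $\|X_k\|\le R$ and $\|\sum_k\mathbb EX_k^2\|\le\nu$, then
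$$\mathbb P\Big(\Big\|\sum_kX_k\Big\|>t\Big)\le2N\exp\Big(-\frac{t^2/2}{\nu+Rt/3}\Big).$$
Here $\|S\|\le1/2$. Since $v$ and $v'$ are marginally uniform, $\mathbb ES^2\preceq I/(2N_{l-1})$. We may therefore take $R=1/r_l$ and $\nu=1/(2r_l)$. The failure probability is at most
$$2N_{l-1}\exp(-r_l\varepsilon_l^2/2)\le2N_{l-1}e^{-50B}.$$
A union bound, using (8), completes the proof. □

Call the lists *regular* if the conclusions of Lemma 2 hold. In that case each leaf occurs in at most $G$ elements of any list. Each element therefore shares a leaf with at most $WG$ elements of its own list, including itself.

### B. Correlation Survives Pairing

For a solution of (9)–(11), define
$$\gamma_l=\Big|\frac1{N_l}\sum_{v\in V_l}y(v)z^l(v)\Big|.$$
Then $\gamma_0$ is the correlation in Theorem 1(b). At the other end, $\gamma_h$ does not depend on the solution at all.

*Lemma 3:* If the lists are regular and $\gamma_{l-1}\ge\varepsilon_{l-1}$, then $\gamma_l\ge\varepsilon_l$.

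*Proof:* Write $N=N_{l-1}$, drop the level from the variables in (9), and put $M=\sum_sM_s$. This matrix is positive semidefinite with unit diagonal. Expectations in this proof refer to one fresh draw at level $l$.

For $s\subset J_l$, let $f_s(v)$ be the product, over $j\in s$, of the midpoints of the arcs containing $g_j(v)$. Then $f_s$ has modulus one and is constant on cells. Each midpoint differs from $g_j(v)$ by an independent angle, uniform on $[-\pi/q_l,\pi/q_l]$. Hence
$$\mathbb Ef_s(v)=c(s)\,g_s(v),$$
where $c(s)\ge c_l$ does not depend on $v$. (For $\pm1$ generators, take $f_s=g_s$.)

Substituting in (10) and summing over cells $Q$, we obtain
$$c_l\gamma_{l-1}\le\mathbb E\sum_s\sum_Q\frac1N\Big|\sum_{v\in Q}y(v)x_s(v)\Big|.$$
The left side is at least $2\delta_l$. Since $\sum_s|x_s(v)|\le1$, the cells that are not large contribute at most $\delta_l$ to the right side.

By (9),
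$$\Big|\sum_{v\in Q}y(v)x_s(v)\Big|^2\le\lambda_s\sum_{v,v'\in Q}y(v)y(v')M_s(v,v').$$
Apply the Cauchy–Schwarz inequality with the weights $\lambda_s|Q|/N$, whose sum is at most one. This gives
$$\begin{aligned}
\delta_l^2&\le\mathbb E\sum_{Q\text{ large}}\frac1{N|Q|}\sum_{v,v'\in Q}y(v)y(v')M(v,v')\\
&=\mathbb E\big[\mathbb 1_{\{\text{large cell}\}}\,y(v)y(v')\operatorname{Re}M(v,v')\big].
\end{aligned}\tag{12}$$

We pass from (12) to $\gamma_l$ in three steps, each with error at most $\varepsilon_l$.

First, restrict the expectation to proper draws. The probability that the cell is large and that $v,v'$ share a leaf is at most
$$\frac{WG}{\beta_lN}\le e^{-6B}\le\varepsilon_l,$$
by (5), (7) and (8).

Second, replace the expectation by the average over $V_l$. The matrix $P(v,v')=y(v)y(v')\operatorname{Re}M(v,v')$ is positive semidefinite, with trace at most $N$. The change is therefore
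$$\frac1N\big|\operatorname{tr}[(A_l-\bar A_l)P]\big|\le\varepsilon_l.$$

Third, replace $M(v,v')$ by $z^l(v,v')$, using (11).

We conclude that $4\varepsilon_l=\delta_l^2\le\gamma_l+3\varepsilon_l$. □

### C. Noise Does Not Survive Pairing

For a general design, the products of rows in $V_h$ need not resemble independent samples. It is enough that their distribution is not too concentrated.

*Lemma 4:* Let $y$ be as in Theorem 1(b), independent of the lists. Then
$$\mathbb E\big[\gamma_h^2\,\mathbb 1_{\{\text{regular}\}}\big]\le\frac{WG}{N_h}+\Big(\frac Wn\Big)^W\prod_{l=1}^h\beta_l^{-2^{h-l+1}}.\tag{13}$$

The factor $(W/n)^W$ is what freely chosen rows would give. The product is the price of pairing only within cells.

*Proof:* Expand $\gamma_h^2$ as an average over ordered pairs of elements of $V_h$. For regular lists, the pairs that share a leaf contribute at most $WG/N_h$.

Any other pair has expectation zero over $y$ unless both elements were built entirely by proper draws and every row occurs an even number of times among their $2W$ leaves. In that case the leaves are distinct and the expectation is at most one. We bound the expected number of such pairs.

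Fix a sequence of $2W$ distinct leaves. Cut it into $2^{h-l+1}$ consecutive segments of length $2^l$. Let $Z_l$ be the number of ways to choose, for every segment, an element of $V_l$ built from that segment entirely by proper draws. Then $Z_0=1$.

A choice at level $l$ determines one at level $l-1$. Given the earlier lists, a single draw is proper and equals a prescribed ordered pair with probability at most $1/(\beta_lN_{l-1}^2)$. Distinct segments require distinct draws, and these are conditionally independent. Hence
$$\mathbb EZ_l\le\Big(\frac{N_l}{\beta_lN_{l-1}^2}\Big)^{2^{h-l+1}}\mathbb EZ_{l-1}.$$
The powers of the list lengths telescope, leaving
$$\mathbb EZ_h\le N_h^2N_0^{-2W}\prod_l\beta_l^{-2^{h-l+1}}.$$

If every row occurs an even number of times, the $2W$ positions can be matched in pairs with equal rows. There are $(2W-1)!!\le W^W$ matchings. So at most $N_0^{2W}(W/n)^W$ sequences of leaves have this property. Summing over them and dividing by $N_h^2$ proves (13). □

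*Proof of Theorem 1(b):* The first term in (13) is at most $e^{-8B}$.

Only the last $a$ levels contribute to the product. Since $1/\delta_l\le\varepsilon_l^{-1/2}$, inequality (7) bounds its logarithm by
$$aH+2^{a+1}B\le2B+2^{a+1}B.$$
On the other hand, (4) and (5) give $W\log(n/W)\ge16\cdot2^aB$. The second term in (13) is therefore at most $e^{-12B}$.

Since $\varepsilon_h^{-2}\le e^B$, Markov's inequality and Lemma 2 show that, with probability at least $1-e^{-6B}\ge1-n^{-6}$, the lists are regular and $\gamma_h<\varepsilon_h$. On this event Lemma 3 forces $\gamma_0<\varepsilon$ for every solution of (9)–(11). □

## IV. The Risk Bound

### A. Averages of Products of Phases

General products have varying moduli and may vanish. We first state the risk bound in a form that will accommodate them.

*Definition 5:* A finite dictionary $\mathcal D\subset\mathbb R^n$ with $\log|\mathcal D|\le n$ is *$(d,\varepsilon)$-representable* if one can efficiently simulate random generators $\hat g_1,\dots,\hat g_d$, with entries of modulus one, such that every $\phi\in\mathcal D$ has the form
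$$\phi=\varepsilon^{-1}\operatorname{Re}\mathbb E[c\,\hat g_s]+e,\qquad\frac1n\sum_i|e_i|\le\varepsilon,\qquad\|e\|_n\le1.\tag{14}$$
Here $s$ is a fixed subset, and $c$ is a random scalar with $|c|\le1$. Both may depend on $\phi$, and neither is used by the estimator.

*Theorem 6:* Let $\mathcal D$ be $(d,\varepsilon)$-representable, with $u\ge2u_0$. There is a randomized estimator, given by a semidefinite program of size (3), that satisfies (2) for every $\mu$. If the $\hat g_j$ take values $\pm1$, then $\log\log u$ may be replaced by $\log u$.

The estimator is as follows. Draw $R=n^3$ independent sets of generators. Apply Theorem 1 to each, with accuracy $\varepsilon^2$, to obtain $K_1,\dots,K_R$. Let
$$\mathcal K=\Big\{\frac1{\varepsilon R}\sum_{r=1}^R\operatorname{Re}z_r+e:\ z_r\in K_r,\ \frac1n\sum_i|e_i|\le2\varepsilon,\ \|e\|_n\le2\Big\}.$$
This is a symmetric convex body. Let $\|\cdot\|_{\mathcal K}$ be the norm having it as unit ball. Put $\lambda=15\sigma\varepsilon\sqrt{\log(1/\varepsilon)}$, and let $\hat\mu$ minimize
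$$\|Y-f\|_n^2+2\lambda\|f\|_{\mathcal K}\tag{15}$$
to within $\sigma^2/n$. The Appendix addresses the computation.

*Proof of Theorem 6:* By scaling, take $\sigma=1$. We may assume $u\ge8$, so that $\varepsilon^4\ge n^{-1/2}$.

We first show that $\mathcal K$ contains the dictionary. By Hoeffding's inequality, replacing the expectation in (14) by the average over the $R$ draws changes a given coordinate by more than $\varepsilon$ with probability at most $2\exp(-R\varepsilon^4/2)$. There are at most $ne^n$ pairs of a coordinate and a dictionary element. Thus, with probability at least $1-n^{-3}$,
$$\|f\|_{\mathcal K}\le\|f\|_{\mathcal D}\quad\text{for all }f.\tag{16}$$

Next we bound the correlation of $\mathcal K$ with $\xi$. Let $t=\sqrt{8\log(1/\varepsilon)}$. Write $\xi=ty+\zeta$, where $ty_i$ is $\xi_i$ truncated to $[-t,t]$. Then $\mathbb E\zeta_i^2\le e^{-t^2/2}=\varepsilon^4$. The Euclidean norm of $\zeta$ is a 1-Lipschitz function of $\xi$, so Gaussian concentration gives
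$$\mathbb P(\|\zeta\|_n>2\varepsilon^2)\le e^{-\varepsilon^4n/2}\le n^{-3}.$$
Apply Theorem 1(b) to $y$ and each $K_r$, and use $|z_i|\le1$ for the part $\zeta$. With probability at least $1-2n^{-3}$,
$$\sup_{v\in\mathcal K}\langle\xi,v\rangle_n\le\frac{t\varepsilon^2+2\varepsilon^2}{\varepsilon}+2t\varepsilon+4\varepsilon^2\le5t\varepsilon\le\lambda.\tag{17}$$

Suppose that (16) and (17) hold. Comparing (15) at $\hat\mu$ and at any $f$ gives
$$\begin{aligned}
\|\hat\mu-\mu\|_n^2&\le\|f-\mu\|_n^2+2\langle\xi,\hat\mu-f\rangle_n+2\lambda\big(\|f\|_{\mathcal K}-\|\hat\mu\|_{\mathcal K}\big)+\frac1n\\
&\le\|f-\mu\|_n^2+4\lambda\|f\|_{\mathcal D}+\frac1n.
\end{aligned}$$

It remains to control the exceptional event, which has probability at most $3n^{-3}$. The exact minimizer $\mu^*$ of (15) satisfies $\langle Y-\mu^*,v\rangle_n\le\lambda$ for all $v\in\mathcal K$. The set $\mathcal K$ always contains the ball $\|v\|_n\le2\varepsilon$, so $\|Y-\mu^*\|_n\le\lambda/(2\varepsilon)$. By strong convexity, $\|\hat\mu-\mu^*\|_n^2\le1/n$.

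Hence, whatever $\mu$ may be,
$$\|\hat\mu-\mu\|_n^2\le C\big(\|\xi\|_n^2+\log n\big).$$
By the Cauchy–Schwarz inequality, the exceptional event adds at most $C/n$ to the risk. □

### B. Normalized Products

We can now prove the result stated in the Overview.

*Theorem 7:* For arbitrary generators $g_1,\dots,g_d\in\mathbb C^n$ and $u\ge2u_0$, the product dictionary is $(d,\varepsilon)$-representable. Consequently (2) is attained by a program of size (3).

The norms $\|g_s\|_n$ can be of any magnitude, and there is no time to compute them all. The proof turns the logarithm of a modulus into a phase, in the manner of random Fourier features [16]. The unknown norm then appears only in the scalar $c$.

*Proof:* Let $\tau$ be standard Cauchy, so that $\mathbb Ee^{\mathrm i\tau x}=e^{-|x|}$. Where $g_j(i)\ne0$, put
$$\hat g_j(i)=\frac{g_j(i)}{|g_j(i)|}\,|g_j(i)|^{\mathrm i\tau}.$$
Where $g_j(i)=0$, let $\hat g_j(i)$ be an independent fair sign.

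Let $\psi=g_s/\|g_s\|_n$ and $c=(\varepsilon/\|g_s\|_n)^{\mathrm i\tau}$. If $\psi_i=0$, then $\mathbb E[c\,\hat g_s(i)]=0$. Otherwise
$$\varepsilon^{-1}\mathbb E[c\,\hat g_s(i)]=\frac{\psi_i}{\varepsilon|\psi_i|}\,e^{-|\log(\varepsilon|\psi_i|)|}=\psi_i\min\big\{1,(\varepsilon|\psi_i|)^{-2}\big\}.$$
The difference from $\psi_i$ vanishes unless $|\psi_i|>1/\varepsilon$. Its modulus is at most $\min\{|\psi_i|,\varepsilon|\psi_i|^2\}$. Since $\|\psi\|_n=1$, this gives (14) for $\operatorname{Re}\psi$. For $\operatorname{Im}\psi$, replace $c$ by $-\mathrm ic$. □

*Remark:* Suppose the generators take values in $[-1,1]$ and the products are left unnormalized. Take the $\hat g_j(i)$ to be independent signs with means $g_j(i)$, and put $c=\varepsilon$ and $e=0$. The smaller exponent $Cd/\log u$ then applies.

## V. Large Dictionaries

### A. Multivariate Bases

Let $x_1,\dots,x_n$ be arbitrary design points with $D$ coordinates. Theorem 7 applies to any dictionary whose members are, up to scale, products of $d$ given functions. Enlarging a dictionary can only improve the right side of (2).

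*Monomials and sinusoids.* For degrees or frequencies below $L$, write each exponent in binary. In each variable $x$, use the generators $x^{2^r}$ or $\exp(\pm\mathrm i2^rx)$. Then $d=O(D\log L)$.

*Gaussian kernels.* Take a common bandwidth, and centers on a regular grid with $L$ points in each variable. Each kernel is a constant multiple of one fixed function times integer powers of exponentials of the coordinates. Again $d=O(D\log L)$.

*Wavelets.* Let the variables lie in $[0,1]$, and let $\psi$ vanish outside $[0,Q)$, with $Q$ a fixed power of two. For each scale $2^r\le L$ and each residue $\rho$ modulo $2Q$, use the generator
$$\sum_{k\equiv\rho\ (\mathrm{mod}\ 2Q)}\psi(2^rx-k).$$
For each dyadic period $P$ between $1/L$ and $CQ$, use also the indicators of the four periodic sets $[jP/4,\,jP/4+P/2)+P\mathbb Z$.

An interval of length at most $P/4$ lies in one of these four sets, and its translates by odd multiples of $P/2$ lie outside that set. One indicator for each period therefore isolates any single term of the sum. The scaling function is treated in the same way. Tensor-product wavelets thus need $d=O(D\log L)$.

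*Arbitrary bases.* For any $L$ functions of each variable, one may take $d=DL$. This is of the same order as above when $L$ is fixed.

### B. Subset Models

The next corollary recovers the sample size condition of [1] for $k$-term models.

*Corollary 8:* Fix $\sigma$, and consider any sequence of product dictionaries and integers $k\ge1$ with $kd/n\to0$. Let $\mathcal F_k$ be the set of $k$-term combinations whose coefficient vectors have Euclidean norm at most one. There are estimators, given by programs of size $n^Ce^{o(kd)}$, such that uniformly in $\mu$,
$$\mathbb E\|\hat\mu-\mu\|_n^2\le\min_{f\in\mathcal F_k}\|f-\mu\|_n^2+o(1).$$

*Proof:* Put $T=\log(n/(kd))$, which tends to infinity. Every $f\in\mathcal F_k$ has $\|f\|_{\mathcal D}\le\sqrt k$.

If $k\le T$, apply Theorem 7 with $\varepsilon=1/T$. Then $u\ge T/\log T\to\infty$, and the remainder is $O(\sqrt{(\log T)/T})$.

If $k>T$, the dictionary can be listed at cost $n^Ce^{O(d)}=n^Ce^{o(kd)}$. Use least squares over $\{\|f\|_{\mathcal D}\le\sqrt k\}$. Its excess risk is at most
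$$4\sigma\sqrt k\;\mathbb E\max_{\phi\in\mathcal D}|\langle\xi,\phi\rangle_n|\le C\sigma\sqrt{kd/n}.\qquad\square$$

### C. Neural Networks

Let the design points lie in $\{-A,\dots,A\}^D$. Consider the units $\mathbb 1\{w\cdot x\ge\theta\}$, with integer weights $w\in\{-L,\dots,L\}^D$ and any threshold $\theta$. Put $q=2DLA+1$.

As a function of $w\cdot x$, a unit is the indicator of an interval in the cyclic group of order $q$. Its Fourier coefficient at a frequency $|k|<q/2$ has modulus at most $\min\{1,1/(2|k|)\}$. These bounds sum to at most $2+\log q$.

Draw $k$ with probability proportional to its bound. Use the generators $\exp(\pm2\pi\mathrm ik2^rx/q)$, for each coordinate $x$ and each $2^r\le L$. Then (14) holds with $e=0$ and $d=O(D\log(2L))$, provided $\varepsilon(2+\log q)\le1$.

Any increasing activation with values in $[0,1]$ is an average of thresholds on the range of $w\cdot x$. Theorem 6 therefore applies to networks with one hidden layer of such units. If $n\ge d^{1+c}$ for a fixed $c>0$, and $A$ and $L$ are polynomial in $D$, it gives vanishing excess risk in subexponential time for output weights of bounded $\ell_1$ norm.

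### D. Linear Codes

For the simplest product dictionary, the model itself can be recovered.

*Corollary 9:* Fix $\sigma,\delta>0$. Consider any sequence of binary linear codes with dimension $d$, length $n$, relative distance at least $\delta$, and rate $d/n\to0$. Sent with inputs $\pm1$ over the Gaussian channel of variance $\sigma^2$, they can be decoded with vanishing error probability in time $n^Ce^{o(d)}$.

*Proof:* The codewords are the products of $d$ sign vectors. By Theorem 7, there is a sequence $\eta\to0$ such that, with probability tending to one, the signs of $\hat\mu$ are wrong in at most a fraction $\eta$ of the positions.

Choose $\lceil2d/\delta\rceil$ positions independently at random. They are all correct with probability $e^{-o(d)}$. Given that event, and once $\eta\le\delta/2$, a fixed other codeword agrees with all of them with probability at most $e^{-d}$. So they determine the transmitted word with conditional probability at least $1-(2/e)^d>1/4$, and Gaussian elimination finds it.

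After $ne^{o(d)}$ such trials, the transmitted word is among the candidates with probability tending to one. Return the candidate closest to $Y$. The probability that any other codeword is closer than the transmitted one is at most $2^d\exp(-\delta n/(2\sigma^2))$, which tends to zero. □

## VI. Limits on Accuracy and Time

### A. The Rate of the Exhaustive Mixture

For models consisting of one term, the remainder in [1] is $O(\sigma^2d/n)$. It is already small when $n$ is a large constant multiple of $d$. In that regime our exponent is a small constant multiple of $d$, and not $o(d)$. Removing this gap would have a strong consequence.

In the *noisy parity problem* with correlation $\rho\in(0,1]$, one is given $d$ uniformly random sign vectors as generators, and a further sign vector $y$. One must decide whether $y$ is uniformly random, or equals some $g_s$ multiplied by independent signs of mean $\rho$.

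*Proposition 10:* Let $\sigma=1$. Suppose that, for all $\pm1$ generators and all $\mu\in[-1,1]^n$, an estimator satisfies
$$\mathbb E\|\hat\mu-\mu\|_n^2\le\min_{s,\alpha}\|\alpha g_s-\mu\|_n^2+\rho^4/16.$$
Then one call to it distinguishes the two cases of the noisy parity problem with advantage at least $\rho^2/10$.

*Proof:* Put $c=\rho/2$ and $\mu=cy$. Add Gaussian noise, run the estimator, and truncate its coordinates to $[-c,c]$. Truncation cannot increase the loss. The loss is now computable and at most $\rho^2$.

In the parity case, the choice $\alpha=c\rho$ bounds the expected loss by
$$c^2(1-\rho^2)+\rho^4/16=c^2-12\rho^4/64.$$

In the uniform case, the posterior mean of $\mu_i$ is $c\tanh(cY_i)$. Its second moment is at most $c^4(1+c^2)$. The expected loss of any estimator is therefore at least $c^2-5\rho^4/64$.

Declare $y$ uniform with probability equal to the loss divided by $\rho^2$. The advantage is at least $7\rho^2/64$. □

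An estimator with the bound of [1] and running time $n^Ce^{o(d)}$ would thus solve the noisy parity problem in subexponential time from $O(d/\rho^4)$ samples. We know of no such algorithm for dense random generators.

### B. Summary of the Tradeoffs

For fixed $\varepsilon$ and $\pm1$ generators, our exponent is of order $d/\log\log d$ when $n=d^{1+c}$. It is of order $d/\log d$ when $n=\exp(d^c)$ with $0<c<1$. These are the exponents of [7] and [6] for random designs. For general phases at the larger sample size it is of order $d/\log\log d$, as in [10]. At these exponents, an arbitrary design and an arbitrary mean cost no more than a constant factor.

We do not recover everything that the exhaustive mixture provides. Subexponential time is obtained for accuracies $\varepsilon=(d/n)^{o(1)}$, and Proposition 10 shows the obstacle to the full rate. Our bound also depends on the $\ell_1$ norm of the coefficients, so it says little about subset models in which very large terms cancel. Finally, the saving in the exponent grows so slowly that the result settles a question of possibility and does not supply a practical method.

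## Appendix

We verify that (15) can be minimized to the required accuracy in time polynomial in (3) and in $\log(2+\|Y\|_n/\sigma)$. Time is counted in elementary operations on real numbers.

All variables in (9) are bounded by one. To find an interior point, take the solution for $s^*=\varnothing$ from the proof of Theorem 1(a). Take also the point with
$$\lambda_{l,s}=2^{-|J_l|},\qquad x_{l,s}=0,\qquad M_{l,s}=\lambda_{l,s}I.$$
Both satisfy all the equality constraints. Mix them with weights $1-\varepsilon_h/4$ and $\varepsilon_h/4$.

At the resulting point, (11) holds with slack at least $\varepsilon_h/2$. Every matrix in (9) has smallest eigenvalue at least $e^{-3B}$. Within the affine space defined by the equalities, the feasible set therefore contains a known ball of radius $e^{-CB}$. The same holds for the description of $\mathcal K$.

Minimizing (15) amounts to minimizing $\|Y-f\|_n^2+2\lambda t$ subject to $f\in t\mathcal K$ and $0\le t\le\sigma+\|Y\|_n^2/(2\lambda)$. This is a convex problem over a truncated cone on the set just described. Separation requires only eigenvalue computations, so the ellipsoid method [17] gives the stated running time.

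## References

[1] G. Leung and A. R. Barron, "Information theory and mixing least-squares regressions," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, pp. 3396–3410, 2006.

[2] A. R. Barron, A. Cohen, W. Dahmen, and R. DeVore, "Approximation and learning by greedy algorithms," *Ann. Statist.*, vol. 36, pp. 64–94, 2008.

[3] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," arXiv:1402.1918, 2014.

[4] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," arXiv:1412.4832, 2014.

[5] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211, 2025.

[6] A. Blum, A. Kalai, and H. Wasserman, "Noise-tolerant learning, the parity problem, and the statistical query model," *J. ACM*, vol. 50, pp. 506–519, 2003.

[7] V. Lyubashevsky, "The parity problem in the presence of noise, decoding random linear codes, and the subset sum problem," in *Proc. APPROX-RANDOM*, 2005.

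[8] S. Kopparty and S. Saraf, "Local list-decoding and testing of random linear codes from high error," *SIAM J. Comput.*, vol. 42, 2013.

[9] A. T. Kalai, Y. Mansour, and E. Verbin, "On agnostic boosting and parity learning," in *Proc. ACM Symp. Theory of Computing*, 2008.

[10] P. Kirchner and P.-A. Fouque, "An improved BKW algorithm for LWE with applications to cryptography and lattices," in *Proc. CRYPTO*, 2015.

[11] "List decoding binary LDPC codes up to capacity in subexponential time," arXiv:2612.45669.

[12] "Subexponential-time agnostic learning of halfspace compositions," arXiv:2612.42369.

[13] V. Chandrasekaran and M. I. Jordan, "Computational and statistical tradeoffs via convex relaxation," *Proc. Nat. Acad. Sci.*, vol. 110, 2013.

[14] B. N. Bhaskar, G. Tang, and B. Recht, "Atomic norm denoising with applications to line spectral estimation," *IEEE Trans. Signal Process.*, vol. 61, 2013.

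[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[16] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *Advances in Neural Information Processing Systems*, 2007.

[17] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Berlin, Germany: Springer-Verlag, 1988.
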